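# Exact Tail Exponents of Classical Spectrum Estimators with Non-Gaussian Time-series Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bars for the Bartlett and Welch estimators are usually taken from a Gaussian model. We determine when this model is right about exponentially rare errors. The data are stationary with mean zero, the frequency is fixed, and the number of segments $k$ and the window length $M$ both tend to infinity. For $L$-mixing data whose mixing constants meet a growth condition, the lower tail has exactly the Gaussian exponent. Discarding a small fraction of the largest periodograms recovers the Gaussian exponent in both tails, up to an error that vanishes with the fraction. For a class of sub-Gaussian processes that includes linearly filtered noise and measurements of ergodic finite Markov chains, we find the upper tail exponent of the classical estimators for every limit of $k/M$. It is Gaussian up to an explicit critical level, which may be infinite. Above that level it remains Gaussian if $k\ll M$, but is linear and strictly smaller if $k\gg M$.

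## I. INTRODUCTION

The Bartlett and Welch methods cut a record into $k$ segments of length $M$ and average their periodograms [4]. For Gaussian data the result has a law of chi-square type, and this law is routinely used for other data as well. The central limit theorem justifies the practice for typical errors. It says nothing about the rare errors that determine detection thresholds at small false alarm probabilities.

Non-asymptotic bounds do address rare errors. Lamperski [3] obtained them for Gaussian data and for filtered sub-Gaussian noise. Zheng and Lamperski [1] reached nonlinear data through $L$-mixing [5]. In [2] they removed a logarithmic factor and allowed an unknown mean. At a fixed error level, the bounds of [1], [2] decay no faster than $e^{-c\sqrt k}$, while the Gaussian model predicts $e^{-Ik}$ with an explicit $I$. This leaves open whether nonlinearity has a real cost at high confidence.

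Exact exponents are known for quadratic forms of Gaussian processes [6], [7]. For non-Gaussian series there are cumulant bounds [8] and moderate deviation principles [9], but we know of no exact exponent when $M$ grows. Geometric mixing alone does not give one, even for sample means [10].

Our contribution has two parts, both for stationary zero-mean data at a frequency where the spectrum is nonzero.

- Theorem 1 treats $L$-mixing data under a growth condition on the mixing constants. The lower tail is exactly Gaussian, and a trimmed estimator approaches the Gaussian exponent in both tails. For superlinear polynomial growth, the condition cannot be weakened.
- Theorem 2 gives the upper tail exponent of the classical estimators for a class of sub-Gaussian processes. Nonlinearity costs nothing below a critical level. Above it, the answer changes when $M$ crosses the square root of the record length.

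The second phenomenon resembles the large deviations of the top eigenvalue of Wigner matrices, where universality depends on a sharp sub-Gaussian inequality [11], [12]. The competition between many small terms and a few large ones goes back to Nagaev [13]. Our block factorization follows the approach of [14], and trimming is related to median averaging of periodograms [15].

Section II describes the estimators and assumptions, and Section III states the results. Section IV develops the tools used in the proofs of Section V. Section VI works out examples, and Section VII concludes.

## II. Problem Setup

### A. Notation

The imaginary unit is $j$, and $|\cdot|$ is the Euclidean norm of a vector or of a finitely supported sequence of vectors. Constants $C$ may change from line to line but never depend on $k$ or $M$.

Throughout, $(y_t)_{t\in\mathbb Z}$ is a strictly stationary zero-mean process in $\mathbb R^n$ with continuous spectral density $\Phi$. We fix $s\in[0,1/2]$ with $\Phi(s)\ne0$, and put
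$$\mu=\operatorname{tr}\Phi(s),\qquad \tilde y_t=e^{-j2\pi st}y_t .$$
If $s\in\{0,1/2\}$, let $\mathcal Y=\mathbb R^n$ and $\Sigma=\Phi(s)$. Otherwise let $\mathcal Y=\mathbb C^n$ and $\Sigma=\Phi(s)/2$. We regard $\mathcal Y$ as a real space with $\langle a,b\rangle=\operatorname{Re}a^*b$, and $\Sigma$ as an operator on it.

For a zero-mean scalar $X$, the norm $\|X\|_{\rm sg}$ is the least $\sigma$ such that $\ln\mathbb Ee^{\alpha X}\le\alpha^2\sigma^2/2$ for all real $\alpha$. For a process, $\|y\|_{\rm sg}=\sup_{|u|=1}\|\sum_tu_t^\top y_t\|_{\rm sg}$.

### B. $L$-mixing processes

We call $y$ *$L$-mixing* if it has all moments and can be realized with increasing $\sigma$-algebras $\mathcal F_t$ and decreasing $\sigma$-algebras $\mathcal F_t^+$, $t\ge0$, as follows. Each $y_t$ is $\mathcal F_t$-measurable, $\mathcal F_t$ is independent of $\mathcal F_t^+$, and for every $q\ge1$,
$$\Gamma_q=\sum_{\tau\ge0}\gamma_q(\tau)<\infty,\qquad \gamma_q(\tau)=\sup_{t\ge\tau}\big\|y_t-\mathbb E[y_t|\mathcal F^+_{t-\tau}]\big\|_{L_q}.$$
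Our $\Gamma_q$ is the quantity $\Gamma_{d,q}(y)$ of [1].

### C. Problem and Algorithm

Let the window $V$ be a real function that is Lipschitz on $[0,D)$, vanishes elsewhere, and has $\int V^2=1$. Put $d=\lceil D\rceil$. With hop size $K$, define
$$\hat y_i=\frac1{\sqrt K}\sum_tV(t/K-i)\,\tilde y_t,\qquad \hat\Phi_k(s)=\frac1k\sum_{i=0}^{k-1}\hat y_i\hat y_i^*.\tag{1}$$
The window length is $M=\lceil DK\rceil$. The choice $V=\mathbf 1_{[0,1)}$ is the Bartlett method, and other choices are Welch methods. The estimator in [1] differs from (1) by a deterministic factor tending to one, which changes no tail exponent below.

We let $k\to\infty$ and $K=K_k\to\infty$, and study
$$Q_k=\sum_{i<k}|\hat y_i|^2,\qquad T_k=Q_k/k=\operatorname{tr}\hat\Phi_k(s).$$
For scalar data, $T_k$ is the estimate itself. Replacing $y$ by $Ay$ covers $\operatorname{tr}(A\hat\Phi_k(s)A^\top)$. The *trimmed estimator* $\check T_{k,\varepsilon}$ deletes the $\lceil\varepsilon k\rceil$ largest terms of $Q_k$ before dividing by $k$.

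The Gaussian model replaces $\hat y_i$ by $g_i=\int V(u-i)\,dW(u)$, where $W$ is a Brownian motion in $\mathcal Y$ with covariance $\Sigma$. Set
$$\phi(\omega)=\sum_me^{-j2\pi m\omega}\!\int V(u)V(u-m)\,du,\qquad \theta_G=\frac1{2\|\Sigma\|\max\phi},$$
and $Z_\ell(\theta)=\mathbb E\exp(\theta\sum_{i<\ell}|g_i|^2)$. By Szegő's theorem [16], for $\theta<\theta_G$,
$$\frac1\ell\ln Z_\ell(\theta)\to\Lambda(\theta):=-\frac12\int_0^1\ln\det\big(\mathrm{Id}-2\theta\phi(\omega)\Sigma\big)\,d\omega.\tag{2}$$
Since $\phi$ is a nonnegative trigonometric polynomial, $\Lambda'$ is an increasing bijection from $(-\infty,\theta_G)$ onto $(0,\infty)$. Also $\Lambda'(0)=\mu$. The *Gaussian exponent* is
$$I(x)=\sup_{\theta<\theta_G}\,[\theta x-\Lambda(\theta)].$$
For the scalar Bartlett estimator, $I(x)=x/\mu-1-\ln(x/\mu)$ when $0<s<1/2$, and half of this when $s\in\{0,1/2\}$.

### D. Comparison with Assumptions from [1] and [3]

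Our first assumption is a growth condition.

**(G)** The process is $L$-mixing, and for every $A>0$,
$$G(Ak)=o(\sqrt K),\qquad\text{where } G(q)=\sum_{p\in\{2,4,8,\dots\},\ p\le q}\frac{\Gamma_p}{p}.$$

The high-probability bound of [1] requires polynomial growth, $\Gamma_q\le cq^r$. In that case (G) holds always if $r<1$, when $\ln k=o(\sqrt K)$ if $r=1$, and when $k^{r-1}=o(\sqrt K)$ if $r>1$. The linear processes of [1] have $r=1/2$, and its Markov chain has $r=1$.

For the second assumption, call a process *basic* if it is $L$-mixing, has $\|y\|_{\rm sg}<\infty$, and there are $m_0$ and $C_\psi$ such that
$$C_\psi^{-1}\,\mathbb P(A)\mathbb P(B)\le\mathbb P(A\cap B)\le C_\psi\,\mathbb P(A)\mathbb P(B)\tag{3}$$
for all $A\in\sigma(y_t:t\le0)$ and $B\in\sigma(y_t:t\ge m_0)$. By induction, $J$ stretches of data separated by gaps of length $m_0$ have a joint law within a factor $C_\psi^{J}$ of the product of their laws.

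**(S)** For every $\eta>0$ there is a basic process $\bar y$, jointly stationary with $y$, such that $\|y-\bar y\|_{\rm sg}\le\eta$.

**Proposition 1.** *Assumption (S) holds for the following zero-mean stationary processes:*

1. *functions of an irreducible aperiodic finite Markov chain;*
2. *$y_t=F(\zeta_t,\zeta_{t-1},\dots)$ with $\zeta$ i.i.d., if changing the arguments at any set $A$ of lags changes $F$ by at most $\sum_{\tau\in A}c_\tau$, where $\sum_\tau c_\tau<\infty$;*
3. *the output of a two-sided filter with continuous frequency response, if the input satisfies (S) or is i.i.d. sub-Gaussian.*

Item 2 includes Lipschitz measurements of uniformly contracting nonlinear systems on bounded state spaces. Item 3 includes Gaussian processes with continuous spectra, and the stationary linear processes of [3] with summable impulse response.

## III. Main Results of Tail Analysis

The first result needs no exponential moments.

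**Theorem 1.** *Assume (G).*

1. *If $f:\mathcal Y\to\mathbb R$ is bounded and Lipschitz, and $f(z)$ depends only on $zz^*$, then the following limits exist and agree:*
$$\lim_k\frac1k\ln\mathbb E\exp\sum_{i<k}f(\hat y_i)=\lim_k\frac1k\ln\mathbb E\exp\sum_{i<k}f(g_i).$$
2. *For $0<x<\mu$, $\ \frac1k\ln\mathbb P(T_k\le x)\to-I(x)$.*
3. *For $x>\mu$,*
$$\lim_{\varepsilon\to0}\limsup_k\Big|\frac1k\ln\mathbb P(\check T_{k,\varepsilon}\ge x)+I(x)\Big|=0.$$
*The same holds for $\mathbb P(\check T_{k,\varepsilon}\le x)$ when $0<x<\mu$.*

**Proposition 2.** *Let $r>1$, and suppose that $k^{r-1}/\sqrt K$ does not tend to zero. There is a bounded scalar $L$-mixing process with $\Gamma_q\le Cq^r$ for which part 3 fails for the Bartlett window at $s=0$.*

The upper tail of the untrimmed estimator depends on more than the spectrum. Define
$$\Psi(z)=\lim_{N\to\infty}\frac1N\ln\mathbb E\exp\sum_{t=0}^{N-1}\langle z,\tilde y_t\rangle,\qquad z\in\mathcal Y.$$
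For a finitely supported sequence $a=(a_i)$ in $\mathcal Y$, put
$$U_a(u)=\sum_ia_iV(u-i),\qquad \mathcal P(a)=\int\Psi(U_a(u))\,du.$$
The *burst cost* and the *critical slope* are
$$\beta(w)=\inf_{|a|=1}\ \sup_{\alpha\ge0}\big[\alpha\sqrt w-\mathcal P(\alpha a)\big],\qquad \theta_c=\inf_{a\ne0}\frac{|a|^2}{4\mathcal P(a)}.$$
For the Bartlett method, $\theta_c=\inf_{z\ne0}|z|^2/(4\Psi(z))$. Finally, let $\beta_\lambda(w)=\beta(\lambda w)/\lambda$ for $0<\lambda<\infty$, with $\beta_0(w)=\theta_Gw$ and $\beta_\infty(w)=\theta_cw$.

**Theorem 2.** *Assume (S), and let $k/K\to\lambda\in[0,\infty]$. Then $\Psi$ exists, $0<\theta_c\le\theta_G$, and for every $x>\mu$,*
$$\lim_k\frac1k\ln\mathbb P(T_k\ge x)=-I_\lambda(x),\qquad I_\lambda(x)=\min_{\mu\le z\le x}\big[I(z)+\beta_\lambda(x-z)\big].$$

The first term is the cost of lifting the bulk of the segments to level $z$. The second is the cost of supplying the remaining energy through bursts, which together occupy only $o(k)$ segments.

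**Corollary 1.** *Assume (S). Let $x_c=\Lambda'(\theta_c)$ if $\theta_c<\theta_G$, and $x_c=\infty$ otherwise. Then $x_c>\mu$, and the upper tail exponent at a finite level $x>\mu$ is:*

1. *$I(x)$, if $x\le x_c$, for any relation between $k$ and $K$;*
2. *$I(x)$, if $k/K\to0$;*
3. *$I(x_c)+\theta_c(x-x_c)$, which is less than $I(x)$, if $x>x_c$ and $k/K\to\infty$.*

**Remark 1.** The record length is $N\sim kK$, so the two regimes are $M\gg\sqrt N$ and $M\ll\sqrt N$. The customary choices $M\asymp N^{1/3}$ and $M\asymp N^{1/5}$ lie in the second.

**Remark 2.** Without sub-Gaussian tails the upper exponent can vanish. For i.i.d. Laplace data and the Bartlett window at $s=0$, symmetry gives $\mathbb P(T_k\ge x)\ge\frac12\mathbb P(y_0\ge\sqrt{xkK})$. This is $e^{-o(k)}$ when $k\gg K$. Theorem 1 still applies to the trimmed estimator if $\ln k=o(\sqrt K)$.

## IV. $L$-mixing Properties and Burst Estimates

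### A. Variations on Classical Results

We use a local form of the Gärtner–Ellis theorem [17].

**Lemma 1.** *Suppose that $\frac1k\ln\mathbb Ee^{k\theta X_k}\to\Lambda_0(\theta)$ on an open interval containing $\theta_0$, and that $x=\Lambda_0'(\theta_0)$ exists. Then for every $\delta>0$,*
$$\liminf_k\frac1k\ln\mathbb P(|X_k-x|<\delta)\ge\Lambda_0(\theta_0)-\theta_0x.$$
*If $\Lambda_0=\Lambda$ and $x_k\to x$, then $\mathbb P(X_k\ge x_k)=e^{-kI(x)+o(k)}$ when $\theta_0>0$. The same holds for $\mathbb P(X_k\le x_k)$ when $\theta_0<0$.*

*Proof.* Under the law tilted by $e^{k\theta_0X_k}$, Chernoff's bound gives $X_k\to x$ in probability. Undoing the tilt proves the first claim. For the second, combine Chernoff's bound with the first claim at points near $\theta_0$. ∎

By convexity, it suffices to check the convergence in Lemma 1 at rational $\theta$. The next lemma uses the standard martingale approximation of Fourier sums; compare [18].

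**Lemma 2.** *If $y$ is $L$-mixing, then $K^{-1/2}\sum_tU(t/K)\tilde y_t$ converges in law to $\int U\,dW$. The convergence is joint for any finite family of real, compactly supported, piecewise Lipschitz functions $U$.*

*Proof.* Let $\mathcal H_t=\sigma(y_u:u\le t)$. Independence of $\mathcal F_t$ and $\mathcal F_t^+$, together with stationarity, gives $\|\mathbb E[y_\tau|\mathcal H_0]\|_{L_2}\le\gamma_2(\tau)$. Hence
$$r_t=\sum_{\tau\ge1}e^{-j2\pi s\tau}\,\mathbb E[y_{t+\tau}|\mathcal H_t]$$
converges in $L_2$, and $\xi_t=y_t+r_t-e^{j2\pi s}r_{t-1}$ is a stationary martingale difference. The partial sums of $\tilde y_t-e^{-j2\pi st}\xi_t$ telescope and are bounded in $L_2$. In particular, $\mathbb E\xi_0\xi_0^*=\Phi(s)$.

Since $\gamma_1(\tau)\to0$, bounded Lipschitz functions of finitely many coordinates decorrelate. Thus $y$ is mixing in the ergodic sense. The averages of $\xi_t\xi_t^*$ therefore converge in $L_1$ to $\Phi(s)$, and those of $e^{-j4\pi st}\xi_t\xi_t^\top$ converge to zero unless $2s\in\mathbb Z$. The martingale central limit theorem proves the claim for step functions. General $U$ follow by $L_2$ approximation, since $\Phi$ is bounded. ∎

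We also need an elementary inequality for zero-mean variables:
$$|\ln\mathbb Ee^X-\ln\mathbb Ee^{X'}|\le2\max(\|X\|_{\rm sg},\|X'\|_{\rm sg})\,\|X-X'\|_{\rm sg}.\tag{4}$$
To prove it, let $R$ be the maximum and $\delta=\|X-X'\|_{\rm sg}>0$. Then $X$ is a convex combination of $X'$ and $X+R(X-X')/\delta$. The latter has weight at most $\delta/R$ and norm at most $2R$. Now use convexity and nonnegativity of $X\mapsto\ln\mathbb Ee^X$, and exchange the roles of $X$ and $X'$.

### B. $L$-mixing under a Change of Measure

The key to Theorem 1 is that distinct blocks of data stay nearly independent under exponential tilting.

Fix $L\ge d$. Block $B$ consists of the times $BLK\le t<(B+1)LK$. For each segment $i$ that can meet this block, keep the part of the sum defining $\hat y_i$ that lies in the block, and collect these parts in a vector $Y_B$. It contains $L-d+1$ whole segments, which we call *interior*, and $2(d-1)$ boundary pieces. By Lemma 2, $Y_0$ converges in law to a Gaussian vector $Y^g$.

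The record is covered by $J=\lceil(k+d)/L\rceil$ blocks. Let $J'=2^{l_*}$ be the least power of two that is at least $J$. By stationarity we may place the record in the blocks $J'\le B<J'+J$; sums over $B$ have this range. Put
$$\mathcal G_B=\mathcal F_{(B+1)LK-1},\qquad \mathcal G_B^+=\mathcal F^+_{(B+1)LK-1},$$
with $\mathcal G_B$ trivial for $B<0$. Define
$$\Delta_{B,m}=Y_B-\mathbb E[Y_B|\mathcal G^+_{B-m}],\qquad \rho_B=\mathbb E\big[|\Delta_{B,1}|^2\,\big|\,\mathcal G_{B-1}\big]^{1/2}.$$

**Lemma 3.** *Assume (G). Fix $A\ge1$ and $h>0$, and let $\mathbb Q=\mathbb Q_k$ be probability measures.*

1. *If $d\mathbb Q/d\mathbb P=\prod_B\varphi_B$, where $\varphi_B$ is $\mathcal G_B$-measurable, $0\le\varphi_B\le A$ and $\mathbb E[\varphi_B|\mathcal G_{B-1}]=1$, then $\max_B\mathbb E_{\mathbb Q}\rho_B^2\to0$.*
2. *If the relative entropy of $\mathbb Q$ with respect to $\mathbb P$ is at most $hJ$, then $J^{-1}\sum_B\mathbb E_{\mathbb Q}\min(\rho_B,1)\to0$.*

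*Proof.* The triangle inequality gives
$$\|\Delta_{B,m}\|_{L_p}\le\delta_p(m):=\frac C{\sqrt K}\sum_{(m-1)LK<\tau\le mLK}\gamma_p(\tau).$$
For $m'\le m$ we have $\Delta_{B,m}=\Delta_{B,m'}-\mathbb E[\Delta_{B,m'}|\mathcal G^+_{B-m}]$. Hence $\|\Delta_{B,m}\|_{L_p}\le2\min_{m'\le m}\delta_p(m')$.

Write $\Delta_{B,1}=\sum_{l=0}^{l_*}D_{B,l}$, where $D_{B,l}=\Delta_{B,2^l}-\Delta_{B,2^{l+1}}$ for $l<l_*$ and $D_{B,l_*}=\Delta_{B,J'}$. Each $D_{B,l}$ is independent of $\mathcal G_{B-2^{l+1}}$. For $l<l_*$ this is because it is $\mathcal G^+_{B-2^{l+1}}$-measurable, and for $l=l_*$ the $\sigma$-algebra is trivial.

Set $X_{B,l}=\mathbb E[|D_{B,l}|^2|\mathcal G_{B-1}]^{1/2}$ and $b_{p,l}=4\min_{m\le2^l}\delta_p(m)$. Then $\rho_B\le\sum_lX_{B,l}$, and for $p\ge2$,
$$\mathbb E[X_{B,l}^p|\mathcal G_{B-2^{l+1}}]\le b_{p,l}^p,\qquad \sum_l2^l\,b_{p,l}\le\frac{C\Gamma_p}{\sqrt K}.\tag{5}$$
The second bound is dyadic condensation for a nonincreasing sequence.

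For part 1, take $p=2^{l+1}$. Bounding the last $p-1$ density factors by $A$ gives $\mathbb E_{\mathbb Q}X_{B,l}^p\le A^pb_{p,l}^p$. Therefore
$$(\mathbb E_{\mathbb Q}\rho_B^2)^{1/2}\le A\sum_lb_{2^{l+1},l}\le CA\,G(2J')/\sqrt K\to0.$$

For part 2, let $H_B$ be the relative entropy restricted to $\mathcal G_B$, and put $H_{B,l}=H_{B-1}-H_{B-2^{l+1}}$. By (5) and Markov's inequality,
$$\mathbb E\big[\exp\big(p\,\mathbf 1\{X_{B,l}>e\,b_{p,l}\}\big)\,\big|\,\mathcal G_{B-2^{l+1}}\big]\le2.$$
The conditional Donsker–Varadhan inequality then gives
$$\mathbb Q(X_{B,l}>e\,b_{p,l})\le(H_{B,l}+1)/p.$$
Let $p_*\ge2$ be a power of two. Split according to the first $p\in\{2,4,\dots,p_*\}$ for which $X_{B,l}\le e\,b_{p,l}$, or the absence of such a $p$. This yields
$$\mathbb E_{\mathbb Q}\min(X_{B,l},1)\le(H_{B,l}+1)\Big[2e\sum_{p=2,4,\dots,p_*}\frac{b_{p,l}}p+\frac1{p_*}\Big].$$
Since $H_B$ is nondecreasing and lies in $[0,hJ]$, we have $\sum_B(H_{B,l}+1)\le2^{l+1}(h+1)J$. Summing over $B$ and $l$ and using (5),
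$$\frac1J\sum_B\mathbb E_{\mathbb Q}\min(\rho_B,1)\le C(h+1)\Big[\frac{G(p_*)}{\sqrt K}+\frac{J'}{p_*}\Big].$$
Take $p_*=2^mJ'$, let $k\to\infty$, and then let $m\to\infty$. ∎

**Proposition 3.** *Assume (G). Let $F(Y)$ depend only on $YY^*$. Suppose that $e^F$ is bounded and Lipschitz, and that $F(Y)\ge-C(1+|Y|^2)$. Put $z_F=\mathbb Ee^{F(Y^g)}$. Then*
$$\liminf_k\frac1J\ln\mathbb E\exp\sum_BF(Y_B)\ge\ln z_F.$$
*If $F$ is bounded, the limit exists and equals $\ln z_F$.*

*Proof.* Let $E_B=\mathbb E[e^{F(Y_B)}|\mathcal G_{B-1}]$. The vector $Y_B-\Delta_{B,1}$ is independent of $\mathcal G_{B-1}$, and $\|\Delta_{B,1}\|_{L_2}=O(K^{-1/2})$. The law of $F(Y_B)$ does not depend on $B$. Thus, uniformly in $B$,
$$|E_B-z_F|\le C\rho_B+o(1),\qquad \mathbb E[|Y_B|^2|\mathcal G_{B-1}]\le C(1+\rho_B^2).\tag{6}$$

Fix $\delta>0$ so that, for large $k$, $\rho_B\le\delta$ implies $E_B\ge z_F/2$. Put $\varphi_B=e^{F(Y_B)}/E_B$ when $\rho_B\le\delta$, and $\varphi_B=1$ otherwise. For the resulting measure $\mathbb Q$, Jensen's inequality gives
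$$\ln\mathbb E\exp\sum_BF(Y_B)\ge\sum_B\mathbb E_{\mathbb Q}[F(Y_B)-\ln\varphi_B].$$
On $\{\rho_B\le\delta\}$ the integrand is $\ln E_B$. On the complement its conditional mean is at least $-C(1+\rho_B^2)$. By (6), each summand is at least $\ln z_F-o(1)-C\,\mathbb E_{\mathbb Q}(\rho_B+\rho_B^2)$. Lemma 3(1) proves the lower bound.

For bounded $F$, let $\mathbb Q$ instead have density proportional to $\exp\sum_BF(Y_B)$. Its relative entropy is at most $2J\sup|F|$. The product $\prod_Be^{F(Y_B)}/E_B$ has mean one under $\mathbb P$, so Jensen's inequality gives
$$\ln\mathbb E\exp\sum_BF(Y_B)\le\sum_B\mathbb E_{\mathbb Q}\ln E_B.$$
By (6), $\ln E_B\le\ln z_F+C\min(\rho_B,1)+o(1)$. Apply Lemma 3(2). ∎

### C. The Cost of a Burst

**Lemma 4.** *Under (S), $\Psi$ exists and is convex. It satisfies $0\le\Psi(z)\le\|y\|_{\rm sg}^2|z|^2/2$, and $\Psi(z)=\frac12\langle z,\Sigma z\rangle+o(|z|^2)$ as $z\to0$. For each $\ell$ and $\eta>0$ there is $C$ such that, for all large $K$ and all $a\in\mathcal Y^\ell$,*
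$$\Big|\ln\mathbb E\exp\sum_{i<\ell}\langle a_i,\hat y_i\rangle-K\mathcal P(a/\sqrt K)\Big|\le\eta|a|^2+C.\tag{7}$$

*Proof.* Suppose first that $y$ is basic. Write $\mathcal L(u)=\ln\mathbb E\exp\sum_t\langle u_t,\tilde y_t\rangle$ and $\Psi_N(z)=\mathcal L(z\mathbf 1_{[0,N)})$. For $N\ge N_0(\eta)$, two estimates hold.

First, $\mathcal L(z\mathbf 1_{[t,t+N)})=\Psi_N(e^{j2\pi st}z)$ is within $\eta N|z|^2$ of $\Psi_N(z)$, for all $t$ and $z$. For $t$ in a fixed finite set this follows from (4), because the two intervals nearly coincide. Finitely many phases $e^{j2\pi st}$ approximate all the others, and (4) applies again.

Second, let $u=u^1+\dots+u^J$, where the $u^b$ are supported on disjoint intervals of length at least $N$ and are constant there. Delete the first $m_0$ entries of each interval, and use (3) and (4). This gives
$$\Big|\mathcal L(u)-\sum_b\mathcal L(u^b)\Big|\le J\ln C_\psi+\eta|u|^2.\tag{8}$$

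Together these estimates show that $\Psi_{JN}(z)/(JN)$ is within $N^{-1}\ln C_\psi+2\eta|z|^2$ of $\Psi_N(z)/N$. Comparing $N$ and $N'$ through $NN'$ shows that $\Psi_N/N$ converges. Moreover,
$$|\mathcal L(z\mathbf 1_{[t,t+N)})-N\Psi(z)|\le\ln C_\psi+3\eta N|z|^2.\tag{9}$$
Convexity and the quadratic bounds pass to the limit.

Take $N=\lfloor A/|z|^2\rfloor$ and let $z\to0$. By Lemma 2 and sub-Gaussian uniform integrability, $\Psi_N(z)-\frac N2\langle z,\Sigma z\rangle\to0$. Divide (9) by $N|z|^2$, then let $A\to\infty$ and $\eta\to0$. This proves the expansion at zero.

The sum in (7) has weights $K^{-1/2}U_a(t/K)$. For any $\eta'>0$, these are within $\eta'|a|$ in Euclidean norm of a step sequence on a fixed number of intervals, each of length proportional to $K$. The intervals do not depend on $a$. Now (7) follows from (4), (8), (9) and the analogue of (4) for $\Psi$.

For general $y$, (4) shows that replacing $y$ by $\bar y$ changes $\mathcal L(u)$ by at most $C\|y-\bar y\|_{\rm sg}|u|^2$. The spectral densities differ by at most $C\|y-\bar y\|_{\rm sg}$, since sub-Gaussian norms dominate standard deviations. All the claims therefore pass from $\bar y$ to $y$. ∎

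**Lemma 5.** *Under (S), $\beta$ is nondecreasing, subadditive and $\theta_G$-Lipschitz, and $0<\theta_c\le\beta(w)/w\le\theta_G$ for $w>0$. This ratio tends to $\theta_G$ as $w\to0$, and to $\theta_c$ as $w\to\infty$. For $|a|=1$ and $\eta>0$,*
$$\sup_{\alpha\ge0}\big[\alpha\sqrt w-\mathcal P(\alpha a)-\eta\alpha^2\big]\ge\beta(w)-4\theta_G^2\eta w.\tag{10}$$

*Proof.* Monotonicity is clear. For subadditivity, take nearly optimal unit sequences for $w_1$ and $w_2$, and translate them far apart. Combine them with coefficients $\sqrt{w_1/w}$ and $\sqrt{w_2/w}$, where $w=w_1+w_2$. The expression defining $\beta(w)$ then splits into the expressions for $w_1$ and $w_2$.

For unit $a$, both $\sup|U_a|$ and $\int|U_a|^2$ are bounded by constants. Hence $\theta_c>0$, and uniformly in $a$ as $\alpha\to0$,
$$\mathcal P(\alpha a)=\tfrac12\alpha^2\int\langle U_a,\Sigma U_a\rangle\,du+o(\alpha^2).$$
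The supremum of the integral over unit $a$ is the Toeplitz operator norm $\|\Sigma\|\max\phi=1/(2\theta_G)$. Choosing $\alpha=2\theta_G\sqrt w$ gives $\beta(w)\ge(\theta_G-o(1))w$. For the reverse bound, fix a nearly maximizing $a$; concavity confines the optimal $\alpha$ to $O(\sqrt w)$. Thus $\beta(w)/w\to\theta_G$ at zero. Subadditivity now gives $\beta(w)\le\theta_Gw$ and the Lipschitz bound.

By Fekete's lemma, $\beta(w)/w$ tends to its infimum at infinity. By convex duality on each ray, $\beta(w)\ge\theta w$ for all $w$ if and only if $\mathcal P(a)\le|a|^2/(4\theta)$ for all $a$. The infimum is therefore $\theta_c$.

For (10), let $w>0$ and let $\alpha>0$ attain the supremum. Then $v=\sqrt w-2\eta\alpha\ge0$ is a subgradient of $\mathcal P(\,\cdot\,a)$ at $\alpha$. The supremum equals
$$\alpha v-\mathcal P(\alpha a)+\eta\alpha^2\ge\beta(v^2)+\eta\alpha^2\ge\beta(w)-4\theta_G\eta\alpha\sqrt w+\eta\alpha^2.$$
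Minimizing the last expression over $\alpha$ gives (10). ∎

**Lemma 6.** *Let $y$ be basic and $0<\eta<1$.*

1. *For each $\ell$ there is $C$ such that $\mathbb P(Q_\ell\ge wK)\le Ce^{-(1-\eta)K\beta(w)}$ for all $w\ge0$ and all large $K$.*
2. *For each $w>0$ there is $\ell$ such that $\mathbb P(Q_\ell\ge wK)\ge e^{-K(\beta(w)+\eta)}$ for all large $K$.*

*Proof.* For a unit vector $a\in\mathcal Y^\ell$, put $X_a=K^{-1/2}\sum_i\langle a_i,\hat y_i\rangle$. Note that $Q_\ell=K\max_aX_a^2$.

For part 1, take a finite net of unit vectors such that $Q_\ell\ge wK$ implies $X_a\ge\sqrt{(1-\eta')w}$ for some $a$ in the net. Chernoff's bound, (7), (10) and the Lipschitz property of $\beta$ give
$$\mathbb P(Q_\ell\ge wK)\le C\exp\big(-K\beta(w)+C'\eta'wK\big),$$
where $C'$ depends only on $\theta_G$. Since $w\le\beta(w)/\theta_c$, a small $\eta'$ suffices.

For part 2, continuity of $\beta$ lets us choose $\sqrt w<v<v'$, an integer $\ell$ and a unit $a\in\mathcal Y^\ell$ with
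$$\sup_{\alpha\ge0}[\alpha v'-\mathcal P(\alpha a)]\le\beta_1:=\beta(w)+\eta/2.$$
Cut time into intervals of a fixed length $N_1$, and delete the first $m_0$ samples of each. Let $X'$ be what remains of $X_a$, and let $X^\circ$ be its version with independent intervals. Then $\|K(X_a-X')\|_{\rm sg}^2\le CK/N_1$. By (3), the laws of $X'$ and $X^\circ$ agree within a factor $e^{CK/N_1}$. These constants do not depend on $N_1$.

By independence, the functions $K^{-1}\ln\mathbb Ee^{\alpha KX^\circ}$ have second derivatives bounded on compact sets, uniformly in $K$. Every subsequence therefore has a further subsequence converging to a differentiable convex function $\Lambda^\circ$, whose value and slope vanish at zero. By (4) and (7),
$$|\Lambda^\circ(\alpha)-\mathcal P(\alpha a)|\le\eta_1(1+\alpha^2),$$
where $\eta_1\to0$ as $N_1\to\infty$.

Put $R=(\beta_1+1)/(v'-v)$, and take $N_1$ so large that $\eta_1(1+R^2)<\eta/4$. The concave function $\alpha v-\Lambda^\circ(\alpha)$ increases at zero, is negative at $R$, and is at most $\beta_1+\eta/4$ on $[0,R]$. At its maximum, $\Lambda^\circ$ has slope $v$. Lemma 1 gives, along the subsequence,
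$$\mathbb P\big(X^\circ\ge(v+\sqrt w)/2\big)\ge e^{-K(\beta_1+\eta/4+o(1))}.$$
For large $N_1$, passing to $X'$ costs a factor of at most $e^{\eta K/8}$. The event $X'-X_a>(v-\sqrt w)/2$ has probability at most $e^{-cN_1K}$, with $c>0$ independent of $N_1$, so it is negligible. This proves part 2. ∎

## V. Proofs of Main Results

### A. Proof of Theorem 1

*Part 1.* Let $F(Y_B)$ be the sum of $f$ over the interior segments of block $B$. Then $\sum_BF(Y_B)$ differs from the sum of $f$ over the record by at most $(Jd+L+d)\sup|f|$. By Proposition 3, every limit point of $k^{-1}\ln\mathbb E\exp\sum_{i<k}f(\hat y_i)$ is within $d\sup|f|/L$ of
$$\frac1L\ln\mathbb E\exp\sum_{i=0}^{L-d}f(g_i).$$
This holds for every $L\ge d$, so both limits exist and agree.

We record a consequence. Let $T_k^{(b)}=k^{-1}\sum_{i<k}\min(|\hat y_i|^2,b)$. By part 1, $\Lambda_b(\theta)=\lim_kk^{-1}\ln\mathbb Ee^{k\theta T_k^{(b)}}$ exists and can be computed from the $g_i$. We claim that
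$$\Lambda_b(\theta)\to\Lambda(\theta)\quad\text{as }b\to\infty,\qquad\theta<\theta_G.\tag{11}$$
For $\theta\ge0$, discarding $d$ of every $\ell+d$ Gaussian terms leaves independent groups. Thus
$$\frac1{\ell+d}\ln\mathbb E\exp\Big(\theta\sum_{i<\ell}\min(|g_i|^2,b)\Big)\le\Lambda_b(\theta)\le\Lambda(\theta).$$
For $\theta<0$ both inequalities reverse. Let $b\to\infty$, then $\ell\to\infty$, and use (2).

*Part 2.* Let $\theta<0$. Since $T_k\ge T_k^{(b)}$, (11) gives $\limsup k^{-1}\ln\mathbb Ee^{\theta Q_k}\le\Lambda(\theta)$.

For the reverse bound, let $Q^{\rm in}(Y)$ be the sum of the squared norms of the interior segments. Let $Q^{\rm bd}(Y)$ be twice the corresponding sum for the boundary pieces. A segment meets at most two blocks, so $Q_k\le\sum_B(Q^{\rm in}+Q^{\rm bd})(Y_B)$. Proposition 3 applies to $F=\theta(Q^{\rm in}+Q^{\rm bd})$.

We have $\mathbb EQ^{\rm bd}(Y^g)\le4d\mu$. Tilting $Y^g$ by $e^{\theta Q^{\rm in}}$ gives a centered Gaussian vector with smaller covariance, so this bound persists under the tilt. Jensen's inequality yields
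$$\ln z_F\ge\ln Z_{L-d+1}(\theta)+4d\mu\theta.$$
Divide by $L$ and let $L\to\infty$. It follows that $k^{-1}\ln\mathbb Ee^{\theta Q_k}\to\Lambda(\theta)$ for all $\theta<0$, and Lemma 1 finishes the proof.

*Part 3.* For $k\ge1/\varepsilon$ and $b>0$,
$$T_k^{(b)}-2\varepsilon b\le\check T_{k,\varepsilon},\qquad \min(\check T_{k,\varepsilon},\varepsilon b)\le T_k^{(b)}.\tag{12}$$
The second inequality holds because either every retained term is at most $b$, or every deleted term exceeds $b$.

Suppose that the claim fails along a sequence $\varepsilon_m\to0$. Put $b_m=\varepsilon_m^{-1/2}$ and $b_m'=2x/\varepsilon_m$. By (11), we may choose indices $k_m\ge1/\varepsilon_m$ witnessing the failure, so large that both $T^{(b_m)}_{k_m}$ and $T^{(b'_m)}_{k_m}$ satisfy Lemma 1 with $\Lambda_0=\Lambda$. Omitting the index $k_m$, (12) gives
$$\{T^{(b_m)}\ge x+2\sqrt{\varepsilon_m}\}\subset\{\check T_{\varepsilon_m}\ge x\}\subset\{T^{(b_m')}\ge x\},$$
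$$\{T^{(b_m')}\le x\}\subset\{\check T_{\varepsilon_m}\le x\}\subset\{T^{(b_m)}\le x+2\sqrt{\varepsilon_m}\}.$$
In the relevant line, both outer events have exponent $I(x)$. This is a contradiction. ∎

### B. Proof of Theorem 2 and Corollary 1

The claims about $\Psi$ and $\theta_c$ are in Lemmas 4 and 5. We first treat a basic process.

*Reduction to independent groups.* Fix $\ell$ and put $L=\ell+d$. Form groups of $\ell$ consecutive segments, skipping $d$ segments between groups. Distinct groups are separated by at least $K$ samples, so (3) applies for large $K$.

There are $L$ translates of this pattern, and each segment belongs to a group in $\ell$ of them. If $T_k\ge x$, some translate therefore carries energy at least $x_\ell k$, where $x_\ell=x\ell/L$. Let $Q^{1},Q^{2},\dots$ be independent copies of $Q_\ell$, and put $J=\lceil k/L\rceil+1$. Then
$$\mathbb P(T_k\ge x)\le L\,C_\psi^J\ \mathbb P\big(Q^{1}+\dots+Q^{J}\ge x_\ell k\big).\tag{13}$$

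*Upper bound for $\lambda=\infty$.* Let $0\le\theta<\theta_c$. Lemmas 5 and 6(1) show that $e^{\theta Q_\ell}$ is uniformly integrable for large $K$. By Lemma 2, its mean tends to $Z_\ell(\theta)$. Apply Chernoff's bound in (13), and let $\ell\to\infty$:
$$\limsup_k\frac1k\ln\mathbb P(T_k\ge x)\le-\sup_{0\le\theta<\theta_c}[\theta x-\Lambda(\theta)]=-I_\infty(x).$$

*Upper bound for $\lambda<\infty$.* For $0\le z\le x$, define $\theta_z$ by $\Lambda'(\theta_z)=\max(z,\mu)$. Fix $\theta'\in(\theta_x,\theta_G)$. By Lemmas 5 and 6(1), there is $\delta>0$ such that
$$\mathbb P(Q_\ell\ge v)\le Ce^{-\theta'v},\qquad0\le v\le\delta K.$$
Split the sum in (13) as $S+R$, where $S$ contains the terms that are at most $\delta K$. Uniform integrability, Lemma 2 and Chernoff's bound give
$$\limsup_k\frac1k\ln\mathbb P(S\ge zk)\le-\theta_zz+\frac1L\ln Z_\ell(\theta_z).\tag{14}$$

Let $0\le w\le x$. If $R\ge wk$, then some set of at most $m$ terms of $R$ already sums to at least $wk$. Here $m$ is a constant, because $k/K$ is bounded and each term of $R$ exceeds $\delta K$. These terms contribute nothing to $S$. A union bound and independence give
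$$\mathbb P(S\ge zk,\ R\ge wk)\le(J+1)^m\,\mathbb P(S\ge zk)\,\mathbb P(Q^1+\dots+Q^m\ge wk).\tag{15}$$
On the last event there are integers $v_b\in[0,wk]$ with $Q^b\ge v_b$ and $\sum_bv_b\ge wk-m$. There are polynomially many choices of these integers. Lemma 6(1) and the properties of $\beta$ in Lemma 5, including subadditivity, yield
$$\mathbb P(Q^1+\dots+Q^m\ge wk)\le\exp\big(-(1-\eta)k\beta_\lambda(w)+o(k)\big).\tag{16}$$

The event in (13) is covered by the events in (15) with $z\in\{0,\eta,2\eta,\dots\}\cap[0,x]$ and $w=\max(x_\ell-\eta-z,0)$. Combine (13)–(16), let $\ell\to\infty$, and then let $\eta\to0$. The resulting exponent is
$$\min_{0\le z\le x}\big[I(\max(z,\mu))+\beta_\lambda(x-z)\big]=I_\lambda(x).$$

*Lower bound.* We first show that if $k'=k-o(k)$ and $z>\mu$, then
$$\mathbb P(Q_{k'}\ge zk)\ge e^{-kI(z)-o(k)}.\tag{17}$$
Consider $X_k=k^{-1}\sum_{i\le k'/L}\min(Q^i,b)$. For fixed $\ell$ and $b$, Lemma 2 gives
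$$\frac1k\ln\mathbb Ee^{k\theta X_k}\to\frac1L\ln\mathbb E\exp\Big(\theta\min\Big(\sum_{i<\ell}|g_i|^2,\,b\Big)\Big).$$
By (2) and a diagonal choice of $\ell_k,b_k\to\infty$, we can make the limit equal to $\Lambda(\theta)$ on $(0,\theta_G)$. Lemma 1 then applies to $X_k$. Passing from independent groups to the actual groups costs a factor $C_\psi^{k/L}=e^{o(k)}$. This proves (17).

If $\lambda=0$, this suffices, since $I'<\theta_G$ implies $I_0=I$. Otherwise fix $\mu<z<x$. We produce energy $(x-z)k$ in the first $o(k)$ segments.

- If $0<\lambda<\infty$, use one group from Lemma 6(2), with $w$ slightly larger than $\lambda(x-z)$.
- If $\lambda=\infty$, choose $w\ge1$ with $\beta(w)\le(\theta_c+\eta)w$. Use $\lceil(x-z)k/(wK)\rceil=o(k)$ separated groups from Lemma 6(2). The rounding costs $O(K)=o(k)$ in the exponent.

In either case, (3) shows that the probability is at least $\exp(-k[\beta_\lambda(x-z)+O(\eta)+o(1)])$. Skip $d$ segments, apply (17) to the rest of the record, and use (3) again. Letting $\eta\to0$ and optimizing over $z$ gives the lower bound. The endpoints $z=\mu$ and $z=x$ follow by continuity.

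*Extension to (S).* Let $\bar y$ be basic with $\|y-\bar y\|_{\rm sg}\le\eta$. Let $\bar T_k$ and $T_k^{\rm rem}$ be the estimates computed from $\bar y$ and $y-\bar y$. By the triangle inequality,
$$\big|\sqrt{T_k}-\sqrt{\bar T_k}\big|\le\sqrt{T_k^{\rm rem}}.$$
Each time belongs to at most $d$ segments. Hence every unit linear functional of the $k$ segment transforms of $y-\bar y$ has sub-Gaussian norm at most $C\eta$. A $1/2$-net of the unit sphere of $\mathcal Y^k$ gives
$$\mathbb P(T_k^{\rm rem}\ge\delta)\le5^{2nk}\exp\big(-k\delta/(C\eta^2)\big).$$
For fixed $\delta$, the exponent of this probability tends to infinity as $\eta\to0$.

As in Lemma 4, the covariance $\bar\Sigma$ of the approximating model tends to $\Sigma$, and $|\bar{\mathcal P}(a)-\mathcal P(a)|\le C\eta|a|^2$. Applying (10) to each process gives $|\bar\beta(w)-\beta(w)|\le C\eta w$. Thus $\bar I_\lambda\to I_\lambda$. Apply the basic case at the levels $(\sqrt x\pm\sqrt\delta)^2$, let $\eta\to0$, and then let $\delta\to0$. Since $I_\lambda$ is continuous, Theorem 2 follows.

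For Corollary 1, Lemma 5 gives $I_\infty\le I_\lambda\le I_0=I$. The minimum defining $I_\infty(x)$ is attained at $z=\min(x,x_c)$, and $I$ is strictly convex. This proves parts 2 and 3. Part 1 follows by passing to subsequences on which $k/K$ converges in $[0,\infty]$. ∎

### C. Proof of Proposition 2

Choose a subsequence $(k_m,K_m)$ with $k_m^{r-1}\ge c\sqrt{K_m}$. Put $N_m=k_mK_m$ and $\pi_m=e^{-k_m/10}$. Since $N_m$ is bounded by a polynomial in $k_m$, we may thin the subsequence so that
$$k_{m+1}\ge2k_m,\qquad\sum_mK_m^{-1/2}<\infty,\qquad N_m\pi_m\le e^{-k_m/20}\le\tfrac19,\qquad\sum_m162N_m^2\pi_m\le1.$$
For each $m$, mark each time with probability $\pi_m$, all independently. Let $\chi_t^m$ indicate the presence of a mark of type $m$ in $(t-N_m,t]$. With independent uniform signs $\zeta_t$, define the bounded process
$$y_t=\zeta_t+\sum_m9K_m^{-1/2}(\chi_t^m-\mathbb E\chi_t^m).$$
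Let $\mathcal F_t$ and $\mathcal F_t^+$ be generated by the signs and marks up to and after time $t$. Then
$$\Gamma_q\le1+\sum_m18N_mK_m^{-1/2}(N_m\pi_m)^{1/q}\le1+C\sum_mk_m^re^{-k_m/(20q)}\le Cq^r.$$
Summing covariances gives $1\le\Phi\le2$. Hence $I(4)\ge(1-\ln2)/2>0.15$.

Take $k=k_m$. A mark of type $m$ at time zero makes component $m$ contribute at least $8$ to every $\hat y_i$ in the record. The other components are independent of this mark, and their total contribution has variance at most $2$. By Markov's inequality, with probability at least $1/2$ that contribution exceeds $4$ in magnitude in at most a quarter of the segments. On the intersection of these events, $\check T_{k,\varepsilon}\ge8$ whenever $\lceil\varepsilon k\rceil\le k/4$. Thus $\mathbb P(\check T_{k,\varepsilon}\ge4)\ge\frac12e^{-k/10}$, contradicting part 3 of Theorem 1. ∎

### D. Proof of Proposition 1

In items 1 and 2, let $\Pi_t=\mathbb E[\,\cdot\,|\mathcal H_t]-\mathbb E[\,\cdot\,|\mathcal H_{t-1}]$, where $\mathcal H$ is the filtration of the chain or of the noise. The decomposition $y_t=\sum_{\tau\ge0}\Pi_{t-\tau}y_t$ and Azuma's inequality give
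$$\|y\|_{\rm sg}\le\sum_{\tau\ge0}\|\Pi_0y_\tau\|_{L_\infty}.\tag{18}$$

For the chain, these terms decay geometrically. A power of the transition matrix is positive, which gives (3). Realize the chain by i.i.d. random maps that move distinct states independently. All trajectories then coalesce within a fixed time with positive probability, so $\gamma_q(\tau)\le Ce^{-c\tau/q}$. The process is therefore basic.

In item 2, $\bar y_t=\mathbb E[y_t|\zeta_{t-m},\dots,\zeta_t]$ is basic. For $y-\bar y$, the term of index $\tau$ in (18) is at most $2\min(c_\tau,\sum_{l>m}c_l)$. The sum tends to zero as $m\to\infty$, by dominated convergence.

In item 3, i.i.d. sub-Gaussian noise is basic. A filter with finite impulse response preserves basic processes, after a time shift. Any filter multiplies $\|\cdot\|_{\rm sg}$ by at most the supremum norm of its frequency response. Uniform approximation of that response by trigonometric polynomials finishes the proof. ∎

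## VI. Examples

**The Markov chain of [1].** That paper simulates the centered state of the chain on $\{0,1\}$ with
$$P=\begin{bmatrix}0.3&0.7\\0.5&0.5\end{bmatrix}$$
at $s=1/2$, where $\mu=35/96$. Here $e^{2\Psi(z)}$ is the Perron root of $P\operatorname{diag}(1,e^z)\,P\operatorname{diag}(1,e^{-z})$. Computing the trace and determinant shows that $h=2\Psi(z)\ge0$ solves
$$e^h+0.04e^{-h}=0.34+0.7\cosh z.$$
The left side increases for $h\ge0$. At $h=\mu z^2$ it dominates the right side coefficient by coefficient, because $0.96\mu^p/p!\ge0.7/(2p)!$ for $p\ge1$. Hence $\Psi(z)\le\mu z^2/2$, and $\theta_c=\theta_G$ for every window.

The Gaussian upper exponent is therefore exact at all levels. For the Bartlett method with $M\to\infty$, the probability of overestimating the spectrum by a factor of two has exponent $(1-\ln2)/2\approx0.153$.

**An intermittent signal.** Let $y_t$ be i.i.d., equal to $\pm1$ with probability $0.005$ each and to zero otherwise. At $s=1/2$ we have $\mu=0.01$ and $\Psi(z)=\ln(0.99+0.01\cosh z)$. For the Bartlett method, evaluating at $z=10$ gives $\theta_c<5.31$. Thus $x_c=\mu/(1-2\theta_c\mu)<1.12\mu$.

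When $k\gg M$, the Gaussian exponent is already wrong at a relative error of 12%. At $x=2\mu$ the true exponent is at most $\theta_c\mu<0.054$, compared with the Gaussian value $0.153$. Trimming recovers the Gaussian value as $\varepsilon\to0$.

**Dependence on frequency.** Consider scalar i.i.d. sub-Gaussian data with cumulants $\kappa_p$. At irrational $s$,
$$\Psi(z)=\frac{\kappa_2}4|z|^2+\frac{\kappa_4}{64}|z|^4+O(|z|^6).$$
Any positive excess kurtosis therefore makes the Bartlett critical level finite. At $s=1/3$ the expansion also contains $\kappa_3\operatorname{Re}(z^3)/24$, so any nonzero skewness has the same effect.

## VII. Conclusion and Future Work

Under (G), the Gaussian model gives the exact lower tail exponent of the Bartlett and Welch estimators, and light trimming extends this to the upper tail. Under (S), the untrimmed upper tail is Gaussian up to an explicit critical level, and one variational formula describes all levels and all ratios $k/M$.

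These results are asymptotic and concern scalar functionals of the estimate at one frequency. Finite-sample bounds with the same exponents, a large deviation principle for the whole matrix, and unknown means are not treated here. We also do not know whether Theorem 2 extends to bounded measurements of all geometrically ergodic chains.
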